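# Conditional Lower Bounds for Approximate Packing and Covering in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Packing and covering linear programs can be solved to relative accuracy $\epsilon$ in parallel time $1/\epsilon$, up to polylogarithmic factors. We show that no deterministic algorithm with polynomial work in the bit model can lower the exponent of $1/\epsilon$, unless $\mathrm{EXP}\subseteq\mathrm{SPACE}(n^{O(\log n)})$. There is no black-box assumption, so the result covers Newton and interior-point iterations carried out with polynomially many digits. It holds for $0,1$ data. If randomization or unlimited preprocessing of the matrix is allowed, a smaller exponent still implies that every Boolean circuit of size $S$ has an equivalent circuit of depth $(\log S)^{O(\log\log S)}$.

The proof rests on an unconditional reduction of quasipolynomial size, in which $1/\epsilon$ is nearly linear in the depth of the circuit being simulated. Under the same complexity assumption, the exponent $1/2$ of the fast gradient method is optimal in the same sense for explicitly given smooth convex functions. On the positive side, if every row and column has at most $\Delta$ nonzeros, then $O(\sqrt{\Delta^3/\epsilon})$ least-squares steps in exact arithmetic suffice for packing and covering.

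**Keywords:** packing-covering problems, parallel complexity, interior-point methods, first-order methods, lower bounds

**AMS Subject Classification:** 90C05, 90C60, 90C51, 90C25, 68Q17, 68W10

# 1 Introduction

When a convex problem is very large and moderate accuracy is enough, one wants a method whose iteration count hardly depends on the dimensions. Two kinds of iteration are in common use:

- first-order iterations, which multiply the data by vectors,
- Newton-type iterations, which solve linear systems built from the data.

The limits of the first kind are described by black-box lower bounds [18]. Those bounds do not restrict the second kind. Indeed, a convex quadratic that is hardest for gradient methods is minimized by one Newton step. Moreover, a linear system can be solved in polylogarithmic parallel time [3]. So, with polynomially many processors, the two kinds of iteration take about the same time, and it is natural to expect a gain from the second.

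We study this expectation for packing and covering. Let $A$ be a nonnegative $m$-by-$n$ matrix without zero columns, let $c\ge0$, and write $e$ for a vector of ones. The *packing LP* and its dual, the *covering LP*, are

$$\mathrm{Opt}(A,c):=\max\{\langle c,x\rangle: Ax\le e,\ x\ge0\}=\min\{\langle e,y\rangle: A^Ty\ge c,\ y\ge0\}.\tag{1}$$

Let $\tilde O$ hide factors polylogarithmic in $mn/\epsilon$. Luby and Nisan [15] solved (1) to relative accuracy $\epsilon$ in parallel time $\tilde O(\epsilon^{-4})$. Later work lowered the exponent to $2$ (see [1, 17]). Recently Diakonikolas and Kornowski [4] reached $\tilde O(\epsilon^{-1})$; they also report concurrent work with the same bound for packing. All of these methods are first-order.

Tunçel and Nemirovski [22] brought Newton steps into this setting. They built self-concordant barriers for $\epsilon$-approximations of the feasible region, with iteration bounds of order $\sqrt n\,\ln(m)/\epsilon$ up to a logarithm. They asked whether, under suitable conditions, $1/\epsilon$ could be improved to $\sqrt{\gamma/\epsilon}$, as in the minimization of functions with a $\gamma$-Lipschitz gradient. If the factor $\sqrt n$ is accepted, the method of Lee and Sidford [13] has since made the dependence on $\epsilon$ logarithmic. The remaining question concerns bounds that are polylogarithmic in both dimensions:

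*Can Newton steps, or any other parallelizable use of the explicit data, beat $1/\epsilon$?*

Earlier lower bounds do not decide this question.

- The bound of Klein and Young [11] applies to Dantzig–Wolfe-type methods.
- The bound $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ of [4] applies to deterministic methods that see $A$ only through matrix-vector products.
- Kyng, Wang and Zhang [12] bound the total work by a reduction from linear equations, which are easy in parallel.
- Trevisan and Xhafa [21] proved that solving (1) exactly is P-complete. This does not determine an exponent of $1/\epsilon$.
- Kalai, Raz and Regev [9] used proof systems to show that approximate optimization over a fixed polyhedron is hard for P under polylogarithmic-space reductions. Their constraints are not of packing type.

We prove three results.

- **The exponent $1$ is conditionally optimal for packing and covering.** Suppose that, for some $\kappa<1$, the value (1) can be approximated deterministically in parallel time $\tilde O(\epsilon^{-\kappa})$ with polynomial work, even just for $0,1$ data. Then everything computable in exponential time is computable in quasipolynomial space (Theorem 3.1).
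- **The exponent $1/2$ is conditionally optimal for smooth minimization.** This holds in the same sense, already for sums of the squared $p$-norm functions studied in [22] (Theorem 4.1).
- **Newton-type steps do help on sparse matrices.** With at most $\Delta$ nonzeros per row and column, $O(\sqrt{\Delta^3/\epsilon})$ least-squares steps in exact arithmetic suffice (Proposition 5.1). The hard instances have $\Delta=O(\epsilon^{-6})$.

To our knowledge, the first result is the first lower bound for (1) with the right exponent that does not restrict how the algorithm uses $A$. Its source is an unconditional reduction (Theorem 2.1). A circuit of size $S$ and depth $D$ can be evaluated by solving one packing LP of quasipolynomial size to relative accuracy of order $1/(D\log S)$.

The algebra in the reduction is the standard arithmetization behind the interactive proofs of Lund, Fortnow, Karloff and Nisan [16] and of Goldwasser, Kalai and Rothblum [6]. For verifiers with little memory, see also Fortnow and Lund [5]. Our contributions are a $0,1$ packing formulation whose gap is inversely proportional to the number of rounds, and the iteration of the reduction that turns any smaller exponent into a collapse.

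The reader should keep the scope of the lower bounds in mind. They are conditional. They concern Boolean computation, so they do not cover unit-cost arithmetic on numbers of unbounded length. They also do not exclude bounds with a factor polynomial in a dimension, such as that of [13].

Section 2 contains the reduction, and Section 3 derives the lower bound from it. Section 4 treats smooth functions and Section 5 treats sparse matrices. Section 6 lists open problems, and one computation is deferred to the appendix.

# 2 Packing-Covering LPs

Throughout, $\log$ is to base two. *Circuits* consist of AND, OR and NOT gates of fan-in at most two, and their size includes the inputs. Size measures work and depth measures parallel time. *Space* means the work space of a Turing machine with read-only input and write-only output. It is convenient to begin with a more regular model of computation.

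**Definition 2.1** *Let $s\ge1$ and $U:=\{0,1\}^s$. A* network *on $U$ consists of two maps $\alpha,\beta:U\to U$. From an initial state $V_0:U\to\{0,1\}$, it generates the states*

$$V_{d+1}(u):=1-V_d(\alpha(u))\,V_d(\beta(u)),\qquad u\in U.$$

*Its* output *after $D$ rounds is $V_D(0)$.*

The usual way to simulate such a computation by an LP uses the inequality $x\ge x'+x''-1$ for a conjunction. The errors in $x'$ and $x''$ then add, and $D$ rounds can require accuracy exponentially small in $D$. One might try $x\ge(x'+x'')/2$ instead. Errors are now averaged, but a conjunction with one false input is pushed up to $1/2$.

Averaging does work if every conjunction has many inputs that are either all true or almost all false. We arrange this by encoding the states with polynomials.

## 2.1 The polynomial construction

Fix a network and $D\ge1$. Put

$$T:=(3D+1)s,$$

let $q$ be a prime in $[8T,16T]$, and let $\mathbb F$ be the field with $q$ elements. We call the elements of $\mathbb F^{3s}$ *points* and the elements of $\Sigma:=\mathbb F^2$ *symbols*.

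A *line* in direction $i$ is a map $\ell:\mathbb F\to\mathbb F^{3s}$ such that the $i$th coordinate of $\ell(r)$ equals $r$ and the other coordinates are constant. The $q^{3s-1}$ lines in one direction partition the points.

Let $\mathcal G$ be the set of maps $g=(g_1,g_2):\mathbb F\to\Sigma$ whose components are polynomials of degree at most two. Then $|\mathcal G|=q^6$, and

$$\text{two distinct members of }\mathcal G\text{ agree at no more than two arguments.}\tag{2}$$

**Proposition 2.1** *There are directions $i_1,\dots,i_T$, and rules $\Phi_{t,\ell}:\mathcal G\to\Sigma$ indexed by $t\in\{1,\dots,T\}$ and the lines $\ell$ in direction $i_t$, with the following property. For every initial state $V_0$ there are maps $F_0,\dots,F_T:\mathbb F^{3s}\to\Sigma$ such that*

*(a) for every $t\ge1$ and every line $\ell$ in direction $i_t$,*

$$F_{t-1}\circ\ell\in\mathcal G\quad\text{and}\quad F_t(\ell(r))=\Phi_{t,\ell}(F_{t-1}\circ\ell)\ \ \text{for all } r\in\mathbb F;$$

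*(b) $F_0$ is given by (5) below with $d=0$, and $F_T$ is the constant $(V_D(0),V_D(0))$.*

**Proof.** $1^0$. Write a point as $(\xi,\eta,\zeta)$ with $\xi,\eta,\zeta\in\mathbb F^s$. For $u\in U$ let

$$\chi_u(\zeta):=\prod_{i=1}^s\big(u_i\zeta_i+(1-u_i)(1-\zeta_i)\big).$$

On $U$ this is the indicator function of $u$. Define the multilinear polynomials

$$\tilde V_d(\zeta):=\sum_{u\in U}V_d(u)\chi_u(\zeta),\qquad W(\xi,\eta,\zeta):=\sum_{u\in U}\chi_{\alpha(u)}(\xi)\,\chi_{\beta(u)}(\eta)\,\chi_u(\zeta).\tag{3}$$

Substituting the definition of $W$ gives, for every $\zeta\in\mathbb F^s$,

$$\tilde V_{d+1}(\zeta)=\sum_{\xi,\eta\in U}W(\xi,\eta,\zeta)\big(1-\tilde V_d(\xi)\tilde V_d(\eta)\big).\tag{4}$$

$2^0$. We describe $3s$ steps that lead from

$$F_{3sd}(\xi,\eta,\zeta)=\big(\tilde V_d(\zeta),\tilde V_d(\zeta)\big)\tag{5}$$

to the same formula with $d+1$ in place of $d$.

- For $i=1,\dots,s$, use the direction $\zeta_i$ and the rule $g\mapsto(g_1(\xi_i),g_2(\eta_i))$. Here $\xi_i$ and $\eta_i$ are constants of the line. After the $i$th of these steps, the map is
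$$\big(\tilde V_d(\xi_1,\dots,\xi_i,\zeta_{i+1},\dots,\zeta_s),\ \tilde V_d(\eta_1,\dots,\eta_i,\zeta_{i+1},\dots,\zeta_s)\big).$$
After the last, it is $(\tilde V_d(\xi),\tilde V_d(\eta))$.
- Use the direction $\xi_1$ and the rule $g\mapsto(h,h)$, where
$$h:=\sum_{r\in\{0,1\}}W(\ell(r))\big(1-g_1(r)g_2(r)\big).$$
Both components now equal the summand of (4), summed over $\xi_1\in\{0,1\}$.
- Use the directions $\xi_2,\dots,\xi_s,\eta_1,\dots,\eta_s$ in turn, each with the rule $g\mapsto g(0)+g(1)$. This completes the sum in (4).

$3^0$. After $3sD$ steps, use the directions $\zeta_1,\dots,\zeta_s$ with the rule $g\mapsto g(0)$. The result is the constant in (b).

Every map above has degree at most two in each variable, so $F_{t-1}\circ\ell\in\mathcal G$. No rule involves $V_0$. ■

## 2.2 The packing construction

We now turn the rules into a $0,1$ matrix $A$. Its columns are the triples $(t,P,\sigma)$, where $0\le t\le T$, $P$ is a point and $\sigma$ is a symbol. We call $t$ the *layer* of the column. Its rows are the triples $(t,\ell,g)$, where $1\le t\le T$, $\ell$ is a line in direction $i_t$ and $g\in\mathcal G$. We set

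$$(Ax)_{t,\ell,g}:=\sum_{r\in\mathbb F}x_{t-1,\ell(r),g(r)}+\sum_{r\in\mathbb F}\ \sum_{\sigma\ne\Phi_{t,\ell}(g)}x_{t,\ell(r),\sigma}.\tag{6}$$

Thus a row counts the support for the hypothesis $g$ in one layer, together with the opposition to its consequence in the next layer. The objective is

$$c_{t,P,\sigma}:=\begin{cases}0,&t=0\text{ and }\sigma\ne F_0(P),\\ 0,&t=T\text{ and }\sigma\ne(1,1),\\ 1,&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 2.1** *Let $K:=Tq^{3s-1}$. The matrix $A$ does not depend on $V_0$, and:*

*(i) if $V_D(0)=0$, then $\mathrm{Opt}(A,c)\le K$;*

*(ii) if $V_D(0)=1$, then $\mathrm{Opt}(A,c)\ge\left(1+\frac1{2T}\right)K$;*

*(iii) $mn\le q^{6s+9}$, and every row and column of $A$ has between $1$ and $2q^6$ ones;*

*(iv) $c$ is computed from $V_0$ by a circuit of size $q^{O(s)}$ and depth $(s\log q)^{O(1)}$. Given $\alpha,\beta$ and $D$, this circuit and $A$ can be printed in space $(s\log q)^{O(1)}$.*

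**Proof.** Call a column $(t,P,\sigma)$ *true* if $\sigma=F_t(P)$, and call a row $(t,\ell,g)$ *true* if $g=F_{t-1}\circ\ell$. Call the other columns and rows *false*. There are exactly $K$ true rows. By Proposition 2.1(a), the true row for $(t,\ell)$ contains precisely the following columns with points on $\ell$: the true columns of layer $t-1$ and the false columns of layer $t$.

$1^0$. Suppose that $V_D(0)=0$, and let $y$ be the indicator vector of the true rows. The lines in each direction partition the points. Hence $y$ covers every true column in layers $0,\dots,T-1$ and every false column in layers $1,\dots,T$.

Only the false columns of layer $0$ and the true columns of layer $T$ remain. Since $F_T\equiv(0,0)$, all of these have objective coefficient $0$. So $A^Ty\ge c$, and (i) follows from (1).

$2^0$. Suppose that $V_D(0)=1$, and let $\bar x$ be the indicator vector of the true columns. In a true row, the two sums in (6) equal $q$ and $0$. In a false row, the first sum is at most $2$ by (2), and the second is at most $q$. Thus $\bar x/(q+2)$ is feasible.

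All $(T+1)q^{3s}$ true columns have objective coefficient $1$. Using $q\ge8T$, we get

$$\mathrm{Opt}(A,c)\ge\frac{(T+1)q^{3s}}{q+2}=K\,\frac{1+1/T}{1+2/q}\ge K\,\frac{1+1/T}{1+1/(4T)}\ge K\left(1+\frac1{2T}\right).$$

$3^0$. We have $m=Tq^{3s+5}$ and $n=(T+1)q^{3s+2}$. Each row has $q^3$ ones. A column meets the rows of at most two pairs $(t,\ell)$, so it has at most $2q^6$ ones.

No column is zero. A column $(t,P,\sigma)$ with $t<T$ lies in a row of step $t+1$ with $g\equiv\sigma$. A column $(T,P,\sigma)$ lies in a row of step $T$ with $g(0)\ne\sigma$. This proves (iii).

$4^0$. An entry of $A$ is found by evaluating a rule. By (3), this needs only counters and field elements occupying $O(s\log q)$ bits in total. The only entries of $c$ that depend on $V_0$ are those of layer $0$. Each is found by adding the $2^s$ terms of $\tilde V_0(\zeta)$ modulo $q$ in a binary tree and comparing the result with the components of $\sigma$. This proves (iv). ■

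Deleting the columns with objective coefficient $0$ gives an equivalent instance with $c=e$. Its dimensions do not depend on $V_0$, and its matrix is computed from $c$ in logarithmic depth. So the lower bound below also applies to algorithms for unweighted fractional set cover that take the matrix as input.

## 2.3 Required accuracy and circuit depth

**Corollary 2.1** *Let $C$ be a circuit with one output, of size at most $2^s$ and depth at most $D$, where $s,D\ge2$. Put $\Lambda:=s\log(sD)$. There are a $0,1$ matrix $A$ without zero columns, with $mn\le2^{O(\Lambda)}$, integers $K\le m$ and $k=O(sD)$, and a map $w\mapsto c(w)\in\{0,1\}^n$ such that*

$$C(w)=0\ \Rightarrow\ \mathrm{Opt}(A,c(w))\le K,\qquad C(w)=1\ \Rightarrow\ \mathrm{Opt}(A,c(w))\ge(1+1/k)K.$$

*The map has a circuit of size $2^{O(\Lambda)}$ and depth $\Lambda^{O(1)}$. This circuit and $A,K,k$ can be printed from $C,s,D$ in space $\Lambda^{O(1)}$.*

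**Proof.** Rewrite $C$ with NAND gates. This at most triples its size and doubles its depth. Make each gate a node of a network, with $\alpha$ and $\beta$ pointing to its arguments and with initial value $0$.

Represent each input bit $w_i$ by two nodes with initial values $w_i$ and $1-w_i$, each computing the negation of the other. Their values never change. Constants are treated in the same way.

By induction, a gate at depth $d$ holds its correct value from round $d$ onward. Label the output node by $0$, and add unused nodes to reach $2^{s+2}$ nodes. Now apply Theorem 2.1 with $2D$ rounds, and take $k=2T$. ■

The required accuracy is moderate compared with the size of the LP. When $D\le2^{O(s)}$, we have $\log k=O(s)$ and $mn\ge k^s$. Hence $k\le2^{O(\sqrt{\log mn})}=(mn)^{o(1)}$.

# 3 Consequences of a Smaller Exponent

We state the hypothesis in a weak form. Only the optimal value has to be estimated, and the circuit may depend arbitrarily on $A$.

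**Definition 3.1** *Let $A$ be an $m$-by-$n$ $0,1$ matrix without zero columns, let $K\le m$ and $k$ be positive integers, and put $N:=4mnk$. A* gap circuit *for $(A,K,k)$ takes $c\in\{0,1\}^n$ as input. It outputs $0$ whenever $\mathrm{Opt}(A,c)\le K$, and $1$ whenever $\mathrm{Opt}(A,c)\ge(1+1/k)K$.*

*An exponent $\kappa$ is* attainable *if, for some constant $a$, every such triple has a gap circuit of size at most $N^a$ and depth at most $k^\kappa\log^aN$. It is* uniformly attainable *if these circuits can also be printed from the triple in space $\log^{O(1)}N$.*

A deterministic algorithm with polynomial work and parallel time $\tilde O(\epsilon^{-\kappa})$ makes $\kappa$ uniformly attainable: run it with $\epsilon=1/(3k)$. In particular, this applies to every method with $\tilde O(\epsilon^{-\kappa})$ iterations whose iterates have polynomial bit length, provided that its initialization, iterations and output step have uniform circuits of polynomial size and polylogarithmic depth. Arithmetic, matrix multiplication and matrix inversion all have such circuits.

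A randomized algorithm with the same resources and success probability $2/3$ makes $\kappa$ attainable. To see this, take the majority of $O(n)$ independent runs and fix random bits that work for all inputs $c$ satisfying the promise.

**Theorem 3.1** *Let $\kappa<1$.*

*(i) If $\kappa$ is attainable, then every circuit of size $S\ge4$ has an equivalent circuit of depth $(\log S)^{O(\log\log S)}$.*

*(ii) If $\kappa$ is uniformly attainable, then every language decidable in time $2^{\mathrm{poly}(\nu)}$ on inputs of length $\nu$ is decidable in space $\nu^{O(\log\nu)}$.*

For comparison, the general simulations of [20] and [23] give depth $O(S/\log S)$ for size $S$, and space $O(\sqrt{t\log t})$ for time $t$. The conclusion of (ii) is the quasipolynomial version of $\mathrm{EXP}=\mathrm{PSPACE}$.

We first show that a smaller exponent speeds up every circuit.

**Lemma 3.1** *If $\kappa\in(0,1)$ is attainable, then there is an integer $b\ge1$ with the following property. Let $s,D\ge2$ and $\Lambda=s\log(sD)$. Every one-output circuit of size at most $2^s$ and depth at most $D$ has an equivalent circuit of*

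$$\text{size at most }2^{b\Lambda}\quad\text{and depth at most }D^\kappa\Lambda^b.$$

*If $\kappa$ is uniformly attainable, then the new circuit can be printed from the old one, $s$ and $D$ in space $\Lambda^{O(1)}$.*

**Proof.** Take $A,K,k$ and $c(\cdot)$ from Corollary 2.1, and feed $c(w)$ into a gap circuit for $(A,K,k)$. The result computes the original function. The bounds follow from $\log N=O(\Lambda)$ and $k^\kappa=O(D^\kappa s)$. ■

The lemma can be applied again to the circuit that it produces.

**Proof of Theorem 3.1.** Increasing $\kappa$ if necessary, we may assume that it is rational and lies in $(0,1)$. We treat the outputs of a circuit separately, and we may assume that $\lambda:=\lceil\log S\rceil$ is large.

$1^0$. Let $J$ be the least integer with $\kappa^J\lambda\le1$, so that $J=O(\log\lambda)$. Define

$$s_j:=\lambda^{2j+1},\qquad D_0:=2^\lambda,\qquad D_{j+1}:=\lceil D_j^\kappa\rceil\,s_{j+1}^b,\qquad B:=2s_J^b=\lambda^{O(\log\lambda)}.$$

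For $j<J$ we have $D_{j+1}\le BD_j^\kappa$. Induction gives

$$D_j\le2^{\kappa^j\lambda}B^{1/(1-\kappa)},\qquad 0\le j\le J.\tag{8}$$

Hence $\log(s_jD_j)\le\lambda+O(\log^2\lambda)\le2\lambda$. With $\Lambda_j:=s_j\log(s_jD_j)$ and $\lambda\ge2b$, this yields

$$b\Lambda_j\le2b\lambda s_j\le s_{j+1}.$$

Therefore Lemma 3.1 turns a circuit of size at most $2^{s_j}$ and depth at most $D_j$ into an equivalent one of size at most $2^{s_{j+1}}$ and depth at most $D_{j+1}$. The given circuit meets the bounds for $j=0$. After $J$ applications, (8) bounds the depth by $2B^{1/(1-\kappa)}=\lambda^{O(\log\lambda)}$. This proves (i).

$2^0$. Consider a machine that runs in time $2^{\mathrm{poly}(\nu)}$. Its computation table gives a circuit with $\lambda=\mathrm{poly}(\nu)$ that can be printed in polynomial space.

Apply the $J$ transformations without storing the intermediate circuits. Whenever one transformation needs a bit of its input, recompute that bit by running the preceding transformation. The space requirements add. Each transformation, including the pointer into its input, uses space $s_J^{O(1)}$. So any bit of the final circuit can be obtained in space $\lambda^{O(\log\lambda)}$.

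Finally, evaluate this circuit by depth-first search, as in [2]. The stack occupies $O(D_Js_J)=\lambda^{O(\log\lambda)}$ bits. The total space is $\nu^{O(\log\nu)}$, which proves (ii). ■

The proof uses gap circuits only for the matrices of Theorem 2.1. These have $O(k^6)$ ones in each row and column.

Polynomial work can also be relaxed, at the price of a weaker conclusion. If the gap circuits have size $2^{\log^aN}$, then Lemma 3.1 holds with size $2^{\Lambda^b}$. For any fixed $\delta>0$, a constant number of applications then gives every circuit of size $S$ an equivalent circuit of quasipolynomial size and depth $O(S^\delta)$.

# 4 Lipschitz Continuous Gradients

We write $z_+$ and $z_-$ for the entrywise positive and negative parts of a vector, so that $z=z_+-z_-$. Proposition 7.1 of [22], restricted to diagonal matrices, states the following. For $p\ge3$, the function $H(z):=\|z_+\|_p^2$ is convex and continuously differentiable, and

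$$\|H'(z)-H'(\bar z)\|_{p/(p-1)}\le2(p-1)\|z-\bar z\|_p.\tag{9}$$

Consider the problem

$$\min\{f(x):\|x\|_2^2\le R^2\},\qquad f(x):=\sum_jH(B_jx-b_j).\tag{10}$$

The data $B_j,b_j,p,R^2$ are integral. They also include an integer $\gamma$, promised to be a Lipschitz constant of $f'$ in the Euclidean norm. Let $\mathcal N$ be the total length of the data, and assume that $3\le p\le\log\mathcal N$. The fast gradient method [19] reaches accuracy $\epsilon\gamma R^2$ in $O(\epsilon^{-1/2})$ iterations.

**Theorem 4.1** *Let $\kappa<1$. Suppose that the optimal value of (10) can be computed to within $\epsilon\gamma R^2$ by circuits of size $(\mathcal N/\epsilon)^{O(1)}$ and depth $\epsilon^{-\kappa/2}\log^{O(1)}(\mathcal N/\epsilon)$. Then the conclusion of Theorem 3.1(i) holds. If the circuits can be printed in space $\log^{O(1)}(\mathcal N/\epsilon)$, then the conclusion of Theorem 3.1(ii) holds as well.*

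**Proof.** $1^0$. Use the notation of Section 2, and put $Q:=q^{3s}$. Fix $x_{t,P,\sigma}:=c_{t,P,\sigma}$ in layers $0$ and $T$, and let the other entries of $x$ be the variables. For each of the $K$ pairs $j=(t,\ell)$, define an affine map with $q^6$ components by

$$(B_jx-b_j)_g:=\sum_{r\in\mathbb F}\Big(x_{t-1,\ell(r),g(r)}-x_{t,\ell(r),\Phi_{t,\ell}(g)}\Big)-2,\qquad g\in\mathcal G.$$

Take $p:=\lceil6\log q\rceil$, $R^2:=TQ$ and $\gamma:=32pq$.

$2^0$. We check that $\gamma$ is valid. For a direction $h$, let $h_j$ be its part in layers $t-1$ and $t$ at the points of $\ell$. Each row of $B_j$ has at most $2q$ nonzero entries, all equal to $\pm1$. Hence

$$\|B_jh\|_p^2\le q^{12/p}\,\|B_jh\|_\infty^2\le8q\|h_j\|_2^2.$$

Each variable occurs in two of the parts $h_j$. So (9) gives

$$\langle f'(x+h)-f'(x),h\rangle\le2(p-1)\sum_j\|B_jh\|_p^2\le\gamma\|h\|_2^2.$$

Since $f$ is convex, $f'$ is $\gamma$-Lipschitz.

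$3^0$. If $V_D(0)=1$, the indicator vector of the true columns agrees with the fixed layers, and its variable part lies in the ball. At this vector, the components indexed by true rows equal $-2$. The other components are nonpositive by (2). Thus the optimal value is $0$.

$4^0$. If $V_D(0)=0$, take any $x$ and put $\theta_t:=\sum_Px_{t,P,F_t(P)}$. Then $\theta_0=Q$ and $\theta_T=0$. The $K$ components indexed by true rows have sum

$$\sum_{t=1}^T(\theta_{t-1}-\theta_t)-2K=Q-\frac{2TQ}{q}\ge\frac{3Q}4.$$

Each block $j$ contains one of these components. By the Cauchy–Schwarz inequality,

$$f(x)\ge\frac{(3Q/4)^2}{K}=\frac{9qQ}{16T}=\frac{9}{512\,pT^2}\,\gamma R^2.$$

$5^0$. Thus $\epsilon:=1/(120pT^2)$ distinguishes the two cases, and $\epsilon^{-\kappa/2}=(120p)^{\kappa/2}T^\kappa$. Also, $\mathcal N=q^{O(s)}$. Only the vectors $b_j$ depend on $V_0$, and they are obtained by adding entries of $c$.

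Converting a circuit to a network as in Corollary 2.1, we obtain the conclusion of Lemma 3.1, with its uniform version when the assumed circuits are uniform. The proof of Theorem 3.1 used its hypothesis only through that lemma. ■

# 5 Sparse Matrices

The number of nonzeros per row and column in our hard instances grows with $1/\epsilon$. We now show that when this number is bounded, Newton-type steps achieve a bound of the form asked for in [22]. In this section, arithmetic operations and square roots are exact. We take $c=e$; any positive $c$ can be brought to this form by scaling the columns.

**Proposition 5.1** *Let $A\ge0$ have between $1$ and $\Delta$ nonzeros in every row and column, let $\epsilon\in(0,1)$, and write $\mathrm{Opt}:=\mathrm{Opt}(A,e)$. Feasible solutions of (1) with*

$$\langle e,x\rangle\ge(1-\epsilon)\mathrm{Opt},\qquad\langle e,y\rangle\le(1+\epsilon)\mathrm{Opt}$$

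*can be found in $O(\sqrt{\Delta^3/\epsilon})$ iterations. Each iteration solves one weighted least-squares problem and $O(m+n)$ independent scalar quadratic equations.*

We use the following fact, which is proved in the appendix.

**Lemma 5.1** *Let $L\subseteq\mathbb R^d$ be an affine subspace, $\phi$ a linear function, $w\in\mathbb R^d$ a positive vector, and $J\ge1$ an integer. Fewer than $2^{J+1}$ iterations, each consisting of a diagonally weighted projection onto $L$ and $d$ scalar quadratic equations, produce $\hat\xi\in L$ such that*

$$\phi(\hat\xi)+\|\hat\xi_-\|_1\le\phi(\xi^*)+8\cdot4^{-J}\langle e,w\rangle\qquad\text{for all }\xi^*\in L\text{ with }0\le\xi^*\le w.$$

**Proof of Proposition 5.1.** $1^0$. Put

$$u_j:=\frac1{\max_iA_{ij}},\qquad v_i:=\sum_{j:A_{ij}>0}u_j,\qquad a:=A^Tv.$$

Every feasible packing satisfies $x\le u$. Since $Au\le\Delta e$, the vector $u/\Delta$ is feasible. Hence

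$$\langle e,u\rangle\le\Delta\,\mathrm{Opt},\qquad\langle e,v\rangle\le\Delta^2\mathrm{Opt},\qquad\langle a,u\rangle\le\Delta^3\mathrm{Opt}.\tag{11}$$

Let $J$ be the least integer with $4^J\ge24\Delta^3/\epsilon$, and let $\circ$ denote the entrywise product. In both applications below, (11) shows that the error term in Lemma 5.1 is at most $\epsilon\,\mathrm{Opt}$.

$2^0$. For packing, let $L$ consist of the vectors $\xi=(a\circ x,\ u-x,\ v\circ(e-Ax))$. Take $w=(a\circ u,u,v)$ and $\phi(\xi)=-\langle e,x\rangle$. An optimal packing gives an admissible $\xi^*$.

Let $x$ correspond to $\hat\xi$, and let $x'$ be its projection onto the box $[0,u]$. This loses at most $\|(u-x)_-\|_1$ in objective value. Moreover,

$$\delta:=(Ax'-e)_+\le(e-Ax)_-+Ax_-.$$

Divide each $x_j'$ by $1+\max\{\delta_i:A_{ij}>0\}$. The result is feasible, and the further loss is at most

$$\langle v,\delta\rangle\le\langle v,(e-Ax)_-\rangle+\langle a,x_-\rangle.$$

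The total loss is therefore at most $\|\hat\xi_-\|_1$, and Lemma 5.1 gives the claim for packing.

$3^0$. For covering, note that one unit of coverage of column $j$ can be bought at cost $u_j$. So every optimal $y$ satisfies $y\le v$. Otherwise some $y_i>v_i$ could be set to zero, and the columns of row $i$ covered again at cost $v_i$.

Let $L$ consist of the vectors $\xi=(y,\ u\circ(A^Ty-e))$, with $w=(v,u\circ a)$ and $\phi(\xi)=\langle e,y\rangle$. An optimal covering gives an admissible $\xi^*$. Replace the resulting $y$ by $y_+$ and buy the missing coverage. This costs at most $\|\hat\xi_-\|_1$, and Lemma 5.1 gives the claim for covering. ■

# 6 Conclusion and Future Work

Together with [4], Theorem 3.1 identifies $1$ as the optimal exponent of $1/\epsilon$ for dimension-independent parallel packing and covering with polynomial work, up to polylogarithmic factors and assuming that EXP is not contained in quasipolynomial space. Three questions remain open.

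1. Can the reduction be made of polynomial size? The proof of Theorem 3.1 would then need only the assumption $\mathrm{EXP}\ne\mathrm{PSPACE}$.
2. What is the exact dependence on $\Delta$? Proposition 5.1 beats $1/\epsilon$ when $\Delta=o(\epsilon^{-1/3})$, while our hard instances have $\Delta$ of order $\epsilon^{-6}$.
3. Does Theorem 4.1 hold for convex quadratic functions on a box? Our proof uses $p$ of order $\log q$.

## References

[1] Z. Allen-Zhu, L. Orecchia, Using optimization to solve positive LPs faster in parallel, arXiv:1407.1925 (2014).

[2] A. Borodin, On relating time and space to size and depth, *SIAM J. Comput.* **6**, 733–744 (1977).

[3] L. Csanky, Fast parallel matrix inversion algorithms, *SIAM J. Comput.* **5**, 618–623 (1976).

[4] J. Diakonikolas, G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805 (2026).

[5] L. Fortnow, C. Lund, Interactive proof systems and alternating time-space complexity, *Theoret. Comput. Sci.* **113**, 55–73 (1993).

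[6] S. Goldwasser, Y. T. Kalai, G. N. Rothblum, Delegating computation: interactive proofs for muggles, *J. ACM* **62**, Article 27 (2015).

[7] B. He, X. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.* **50**, 700–709 (2012).

[8] S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).

[9] Y. T. Kalai, R. Raz, O. Regev, On the space complexity of linear programming with preprocessing, *Proc. ITCS* (2016).

[10] T. Kathuria, Y. P. Liu, A. Sidford, Unit capacity maxflow in almost $O(m^{4/3})$ time, *Proc. 61st FOCS* (2020).

[11] P. Klein, N. E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* **44**, 1154–1172 (2015).

[12] R. Kyng, D. Wang, P. Zhang, Packing LPs are hard to solve accurately, assuming linear equations are hard, *Proc. 31st SODA* (2020).

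[13] Y. T. Lee, A. Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033 (2019).

[14] T. Lin, S. Ma, Y. Ye, S. Zhang, An ADMM-based interior-point method for large-scale linear programming, arXiv:1805.12344 (2018).

[15] M. Luby, N. Nisan, A parallel approximation algorithm for positive linear programming, *Proc. 25th STOC*, 448–457 (1993).

[16] C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, *J. ACM* **39**, 859–868 (1992).

[17] M. W. Mahoney, S. Rao, D. Wang, P. Zhang, Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time, *Proc. 43rd ICALP* (2016).

[18] A. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[19] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Prog.* **103**, 127–152 (2005).

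[20] M. S. Paterson, L. G. Valiant, Circuit size is nonlinear in depth, *Theoret. Comput. Sci.* **2**, 397–400 (1976).

[21] L. Trevisan, F. Xhafa, The parallel complexity of positive linear programming, *Parallel Process. Lett.* **8**, 527–533 (1998).

[22] L. Tunçel, A. Nemirovski, Self-concordant barriers for convex approximations of structured convex sets, *Found. Comput. Math.* **10**, 485–525 (2010).

[23] R. R. Williams, Simulating time with square-root space, *Proc. 57th STOC* (2025).

## APPENDIX

Each phase below applies the alternating direction method to a barrier problem, as in [14], and uses the standard estimate for its averaged iterates (see [7]). The gain comes from changing the metric between phases.

Bounds on sums of coordinate ratios, such as $\Psi$ below, are familiar in interior-point theory; see [8]. A comparable relation between accuracy and iteration count occurs for unit-capacity flows in [10], where each iteration is a nonlinear problem.

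**Proof of Lemma 5.1.** Fix an admissible $\xi^*$, which the method does not use. Put

$$\Gamma:=\langle e,w\rangle,\qquad\Psi(z):=\sum_i\frac{w_i\xi_i^*}{z_i}\quad(z>0),\qquad\bar z^0:=w.$$

The function $\Psi$ is convex and nonnegative, and $\Psi(\bar z^0)\le\Gamma$.

$1^0$. In phase $t=1,\dots,J$, let $M:=2^t$, $\rho:=4/M$ and $\mu:=4/M^2$. Use the inner product $(a,b):=\sum_ia_ib_i/\bar z_i^{t-1}$ and its norm $\|\cdot\|_t$. Starting from $z^0=h^0=0$, compute for $k=1,\dots,M$

$$\begin{aligned}
\xi^k&:=\operatorname*{argmin}_{\xi\in L}\Big\{\phi(\xi)+\tfrac\rho2\|\xi-z^{k-1}+h^{k-1}\|_t^2\Big\},\\
z^k&:=\operatorname*{argmin}_{z>0}\Big\{-\mu\sum_iw_i\ln z_i+\tfrac\rho2\|\xi^k+h^{k-1}-z\|_t^2\Big\},\\
h^k&:=h^{k-1}+\xi^k-z^k.
\end{aligned}$$

The first step is a weighted projection onto $L$. The second amounts to one quadratic equation per coordinate. Let $\bar\xi^t$ and $\bar z^t$ be the averages over $k=1,\dots,M$, and put $r^t:=\bar\xi^t-\bar z^t=h^M/M$.

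$2^0$. The optimality conditions give

$$\phi(\xi^k)-\phi(\xi^*)=\rho\,(z^{k-1}-z^k-h^k,\ \xi^k-\xi^*),\qquad\mu\big(\Psi(z^k)-\Gamma\big)=\rho\,(h^k,\ z^k-\xi^*).$$

Let $E_k:=\frac12\|z^k-\xi^*\|_t^2+\frac12\|h^k\|_t^2$. Since $\xi^k-z^k=h^k-h^{k-1}$, the two right-hand sides add up to

$$\rho\Big(E_{k-1}-E_k-\tfrac12\|z^{k-1}-z^k-h^k+h^{k-1}\|_t^2\Big).$$

We average over $k$. We use the convexity of $\Psi$, the bound $E_M\ge\frac12M^2\|r^t\|_t^2$, and the bound $2E_0=\|\xi^*\|_t^2\le\Psi(\bar z^{t-1})$, which holds because $0\le\xi^*\le w$. This gives

$$\phi(\bar\xi^t)-\phi(\xi^*)+2\|r^t\|_t^2\le4^{-t}\big(4\Gamma+2\Psi(\bar z^{t-1})-4\Psi(\bar z^t)\big).$$

After multiplication by $8^t$, the terms containing $\Psi$ telescope. Hence

$$\sum_{t=1}^J8^t\Big(\phi(\bar\xi^t)-\phi(\xi^*)+2\|r^t\|_t^2\Big)\le4\Psi(\bar z^0)+4\Gamma\sum_{t=1}^J2^t\le(2^{J+3}-4)\Gamma.\tag{12}$$

$3^0$. For scalars $z>0$ and $r$, the inequality $(z+4r)^2\ge0$ gives $r\ge-z/8-2r^2/z$. Apply this with $z=\bar z_i^{t-1}$ and $r=r_i^t$. Since $\bar\xi^t=\bar z^t+r^t$,

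$$\sum_{t=1}^J8^t\bar\xi_i^t\ \ge\ 8^J\bar z_i^J-w_i-2\sum_{t=1}^J8^t\frac{(r_i^t)^2}{\bar z_i^{t-1}}.$$

So the negative part of $\sum_t8^t\bar\xi^t$ has $1$-norm at most $\Gamma+2\sum_t8^t\|r^t\|_t^2$. Set

$$\hat\xi:=\frac{\sum_{t=1}^J8^t\bar\xi^t}{\sum_{t=1}^J8^t}\in L.$$

Combining the last bound with (12), we obtain

$$\phi(\hat\xi)-\phi(\xi^*)+\|\hat\xi_-\|_1\le\frac{2^{J+3}\Gamma}{8^J}=8\cdot4^{-J}\Gamma.\qquad■$$
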